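# The Price of Weak Frame Laws in the Action Logic Dal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwind's action logic Dal treats persistency by weak frame laws: a literal survives an action unless its negation is derivable after that action. We study this rule on the universal one-variable fragment, with monadic predicates, no equality and no function symbols, over a countably infinite set of names. Monotonic consequence is decidable there. Three features can make the set of frame laws infinite: arguments of predicates, arguments of actions, and unbounded action sequences. If the rule is read as a fixed point condition, reasoning is decidable with at most one feature. With any two, the existence of an extension is Σ¹₁-complete and skeptical consequence is Π¹₁-complete, so no effective calculus is sound and complete. If the rule is applied only once, consistency is in 2ExpTime with at most two features and Ackermann-complete with all three.

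## 1 Introduction

An action theory has to say what an action leaves unchanged. In the first-order modal action logic Dal, Schwind [14] does this nonmonotonically. The formula f → [a]f is added to a scenario when [a]¬f cannot be derived. She presents a completeness theorem for the monotonic logic. For persistency, she proposes to pass to a decidable fragment and to combine tableaux with abduction.

We ask how far completeness and decidability extend to these frame laws. In a decidable fragment, each single test "is [a]¬f derivable from the scenario?" can be carried out. But there may be infinitely many tests, for three reasons.

- **(P)** Predicates have an argument, so there are infinitely many facts f.
- **(A)** Actions have an argument, so there are infinitely many actions a.
- **(S)** The rule applies after every action sequence, and not just in the initial world.

The description in [14] leaves open whether frame laws already added take part in the tests. We formalize both readings and classify them on a very small fragment of Dal.

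| Features present | One round: consistency | Fixed point: existence of an extension |
|---|---|---|
| at most one | in 2ExpTime | decidable |
| exactly two | in 2ExpTime | Σ¹₁-complete |
| all three | Ackermann-complete | Σ¹₁-complete |

In particular, the fixed point problem is Σ¹₁-complete for frame laws of exactly the form f → [a]f, which concern a single step from the initial world. One variable suffices. No order or arithmetic on time points is involved.

## 2 The one-variable fragment of Dal

**Atoms and action terms.** There is one variable x. An *atom* is p or P(x), for a predicate symbol of arity 0 or 1. An *action term* is a or b(x), for an action symbol of arity 0 or 1.

**Simple formulas.** These are built from atoms, ⊤ and ⊥ by Boolean connectives and operators [α], where α is an action term. We write ⟨α⟩ for ¬[α]¬.

**Scenarios.** A *scenario* Γ is a finite set of *facts* ∀xφ and *laws* □∀xφ, with φ simple. We display only the body φ. This covers one-variable action laws π → [α]ρ, static laws, and the occurrence statements ⟨α⟩⊤ of [14]. The vocabulary consists of the symbols occurring in Γ.

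**Instantiation.** Fix a set N = {o₀, o₁, …} of rigid names. Ground atoms, literals and actions are obtained by substituting names for x. A *query* is a ground formula without □ or quantifiers. For nonempty M ⊆ N, let Γ|M be the set of instances of Γ with names in M.

### 2.1 Semantical Characterization

A *model* is a rooted tree. Its edges are labelled by ground actions, and each node carries a valuation of the ground atoms. The *trace* of a node is the sequence of actions leading to it. The tree satisfies Γ if all instances of facts hold at the root and all instances of laws hold everywhere. Entailment, written ⊨, refers to truth at the root.

For scenarios and queries, this is consequence at a world of a Dal-structure with rigid names. Such a structure unravels into a tree along its ground actions. Conversely, a tree is a Dal-structure with object set N, in which □ ranges over a node and its descendants. Our proofs are semantic and do not use the completeness theorem of [14].

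A law can be replaced by all formulas [σ]φ(o), for action sequences σ and names o. So ⊨ is consequence in propositional multi-modal K. It is compact, and recursively enumerable relative to the premises. Whether a scenario entails a query is decidable in exponential time, by Lemmas 1 and 2 below.

## 3 Action Theories with Weak Frame Laws

Fix a set of features. Without (P) all predicates are nullary, and without (A) all action symbols are nullary.

**Definition 1.** A *frame law* is a formula

W(σ,α,l) = [σ](l → [α]l),

where σ is a sequence of ground actions, α is a ground action and l is a ground literal. Without (S), σ must be empty. A set Δ *blocks* this law if Δ ⊨ [σ;α]¬l. For a set F of frame laws, Φ(F) is the set of frame laws not blocked by Γ ∪ F.

**Definition 2.** The *completion* of Γ is Γ ∪ Φ(∅). An *extension* of Γ is a consistent set Γ ∪ F with F = Φ(F). A query is a *skeptical consequence* of Γ if every extension entails it.

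Every literal is subject to persistency. The fixed point condition is in the spirit of Reiter's default logic [12] and of the abductive semantics of Giordano, Martelli and Schwind [6].

### 3.1 Completeness and Decidability

**Theorem 1.**

(a) With at most one of the features (P), (A), (S), existence of an extension and skeptical consequence are decidable.

(b) With any two features, or all three, existence of an extension is Σ¹₁-complete and skeptical consequence is Π¹₁-complete. The latter is Π¹₁-hard even on scenarios that have an extension.

**Corollary 1.** With at least two features, no calculus with a recursively enumerable derivability relation is sound and complete for skeptical consequence. Moreover, some scenario has an extension but has no hyperarithmetical extension.

**Theorem 2.** Consistency of the completion is in 2ExpTime if some feature is missing. With all three features it is Ackermann-complete.

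Ackermann-completeness is meant under primitive recursive reductions [13]. It implies that the problem is decidable but not primitive recursive. The proofs are in the appendix.

## 4 Example

Two variations on the bottle story discussed in [14] show the mechanisms behind Theorem 1. We use one nullary action T, a throw, and no feature.

**Example 1.** Two bottles are intact, and the throw breaks exactly one of them. The facts are

I₁ ∧ I₂,  ⟨T⟩⊤,  [T](I₁ ↔ ¬I₂).

Neither I₁ → [T]I₁ nor I₂ → [T]I₂ is blocked, so the completion is inconsistent. There are two extensions, one for each surviving bottle. Thus an extension can *choose* a bit.

**Example 2.** One bottle is intact. The throw may break it, and certainly does so unless the bottle is padded. The facts are

I,  ⟨T⟩¬I,  ¬pad → [T]¬I.

The frame law I → [T]I contradicts the first two facts, so every extension must block it. The other frame laws do not block it, hence there is no extension. After adding the fact ¬pad, there is one. Thus a scenario can *demand that something be derivable*.

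With two features, frame laws are indexed by the cells of an infinite matrix. The first mechanism fills the matrix with bits. The second helps to check claims about paths through the matrix, and such claims are enough to describe a recurring tiling.

## 5 Conclusion and Related Work

Passing to a decidable fragment of Dal is not enough to make weak persistency effective. On the fragment above, the fixed point reading is decidable exactly when at most one source of infinitely many frame laws is present. The one-round reading is always decidable there, but with all three sources no primitive recursive procedure exists. We do not claim that the 2ExpTime bound is optimal. We also do not treat persistency along a time argument, which [14] uses in its example.

Action terms are close to the indices of term-modal logic [5]. Decidable fragments of that logic, such as the two-variable fragment of Padmanabha and Ramanujam [11], concern monotonic consequence.

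The closest lower bounds come from general nonmonotonic formalisms. Existence of extensions is Σ₂ᵖ-complete for finite propositional default theories [7]. Marek, Nerode and Remmel [10] obtain Σ¹₁-completeness for stable models of finite logic programs with function symbols. Baader and Hollunder [2] prove undecidability for open defaults over a decidable description logic, under Reiter's treatment by Skolemization. In these results the reduction is free to write its own default rules. In Theorem 1 the only default is the fixed persistency schema, and the scenario has no function symbol, no binary predicate and no second variable. We know of no earlier classification of this schema.

Several ingredients are borrowed. Examples 1 and 2 are versions of the even and odd loops of default logic. The source of hardness is Harel's recurring tiling problem [9], and two-variable logic with transitive closure is known to express such problems [8]. Theorem 2 uses Schnoebelen's lower bound for reset nets [15], the backward algorithm for well-structured systems [1], and bounds for Dickson's Lemma [4, 13]. Planning with infinitely many constants was studied in [3].

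## A Appendix: Proofs of the theorems

### A.1 Names and types

**Lemma 1.** Let f : N → M be the identity on M ⊆ N, and let F_M be a set of frame laws with names in M. Let F consist of the frame laws whose image under f is in F_M. For every query χ with names in M,

Γ ∪ F ⊨ χ iff Γ|M ∪ F_M ⊨ χ.

*Proof.* The right-hand premises follow from the left-hand ones. Conversely, take a model over M. Give P(o) the value of P(f(o)), let b(o) lead wherever b(f(o)) does, and unravel. A ground formula holds in the result iff its image under f held before. ∎

Put all formulas in negation normal form. The *closure* consists of all literals and all subformulas of the bodies in Γ, together with those of a negated query if there is one. A *type* is a subset of the closure that contains:

- every law body and exactly one literal for each atom, but not ⊥;
- both conjuncts of each of its conjunctions;
- some disjunct of each of its disjunctions.

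Let 𝒯 be the set of types.

Suppose now that Γ has no variable, and let F be a set of frame laws. Write t →_{σ,α} t′ if t′ contains every ψ with [α]ψ ∈ t, and every literal l ∈ t with W(σ,α,l) ∈ F. Let V be the greatest family of sets V(σ) ⊆ 𝒯 with this property: whenever ⟨α⟩ψ ∈ t ∈ V(σ), some t′ ∈ V(σα) has ψ ∈ t′ and t →_{σ,α} t′. Put

U(ε) = {t ∈ V(ε) : t contains the facts},

U(σα) = {t′ ∈ V(σα) : t →_{σ,α} t′ for some t ∈ U(σ)}.

**Lemma 2.** For ψ in the closure, Γ ∪ F ∪ {⟨σ⟩ψ} is consistent iff ψ belongs to a type in U(σ).

*Proof.* In a model, the closure formulas true at a node of trace σ form a type in U(σ). Conversely, fix t₀ ∈ U(ε). Take as nodes all sequences t₀α₁t₁…αₙtₙ with t_k ∈ V(α₁…α_k) and consecutive types related as above. Read the valuation off the last type. By induction on formulas, each node satisfies its last type. The laws in F hold by the definition of the arrows. ∎

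For F = ∅, the set V(σ) is independent of σ and is found by the usual elimination of types in exponential time. Then U(σ) is computed by a deterministic automaton of doubly exponential size reading σ.

### A.2 The lower bounds of Theorem 1

#### Tilings and guesses

We use the following Σ¹₁-complete problem [9]. Given a finite set D of tiles, relations Hor, Ver ⊆ D² and a tile d₀, is there a map ϑ : ℕ² → D with

(ϑ(i,j), ϑ(i+1,j)) ∈ Hor and (ϑ(i,j), ϑ(i,j+1)) ∈ Ver

for all i, j, and ϑ(i,0) = d₀ for infinitely many i? We call such a map a *recurring tiling*. Add a blank tile that matches only itself; this does not change the answer.

Take two copies of ℕ, the *rows* and the *columns*. Consider relations T_d (d ∈ D), Rec, X₁, …, X₄ from rows to columns. Write R⁻ for the converse of R and juxtaposition for composition. Put

T = ⋃ T_d,  h = X₁X₂⁻,  v = X₃⁻X₄.

So h relates rows to rows, and v relates columns to columns. We impose these conditions at every cell (i,j):

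1. Exactly one T_d holds.
2. If T_d holds, then hT_e fails for (d,e) ∉ Hor, and T_e v⁻ fails for (d,e) ∉ Ver.
3. Tv⁻ holds.
4. If Rec holds, then T_{d₀} and h⁺Rec hold.

The conditions always have a solution. Use the blank tile everywhere, let X₃ and X₄ be the identity, and leave the other relations empty.

Suppose a solution has Rec(i₀,j₀). Condition 4 gives an h-chain i₀, i₁, … with Rec(i_k,j₀) for infinitely many k. Condition 3 gives a v-chain j₀, j₁, …. The tiles at the cells (i_k,j_m) form a recurring tiling.

Conversely, shift a recurring tiling so that ϑ(0,0) = d₀. Let X₁, X₄ be the successor relation and X₂, X₃ the identity. Let Rec mark the cells (i,0) that carry d₀. This is a solution with Rec(0,0).

We will use the conditions in two versions, with and without

5. T Rec⁻ T holds.

In the presence of condition 1, this says that Rec is nonempty.

Each compound expression L in the conditions is a regular expression describing paths from a row to a column. Introduce a letter G_L for it. Let 𝒢 consist of these letters and the relation letters. The conditions become one Boolean formula β over 𝒢.

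**Definition 3.** A *guess* γ gives truth values to 𝒢 at every cell and satisfies β at every cell. It is *correct* if each G_L is true exactly where L holds for the relations given by γ.

Thus correct guesses are the same as solutions.

Choose for each L a finite automaton over the letters R, R⁻, with one initial state in(L), one final state fin(L) and no ε-moves. Take the state sets disjoint. A *labelling* gives truth values r_s(i) to rows and H_s(j), Y(j) to columns, for all states s. Put

sep_L = r_{in(L)} ∧ ¬H_{fin(L)},  Err = ⋁_L (G_L ∧ sep_L).

Let Adm be the conjunction of the following formulas:

- R ∧ r_s → H_{s′}, for each transition from s to s′ reading R;
- R ∧ H_s → r_{s′}, for each transition from s to s′ reading R⁻;
- Y ∧ ¬G_L → sep_L, for each L.

A labelling is *admissible* for γ if Adm holds at every cell.

**Lemma 3.** A guess is correct iff

(i) for each column j, some admissible labelling makes Y(j) true, and

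(ii) no admissible labelling satisfies Err at any cell.

*Proof.* If L holds at (i,j), then sep_L fails there under every admissible labelling, by induction along the path. Hence (i) implies that L fails wherever G_L is false. Also, (ii) holds if L holds wherever G_L is true.

Now fix j. Make r_s(i) true iff no path from row i to column j is accepted from state s. Define H_s(j′) in the same way, allowing the empty path. The first two groups of conjuncts of Adm hold, and sep_L holds at (i,j) iff L fails there.

With Y false everywhere, this labelling is admissible. So (ii) implies that L holds wherever G_L is true. With Y true only at j, it is admissible provided L fails wherever G_L is false. So correctness implies (i). ∎

#### From guesses to extensions

Call a frame law *idle* if Γ alone entails it or blocks it. If Γ fixes the value of an atom at all nodes of trace σα, both frame laws for that atom and that step are idle. An idle law that is not blocked by Γ ∪ F is entailed by Γ. This has the following consequence.

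(∗) Suppose Γ ∪ F₀ is consistent, F₀ ⊆ Φ(F₀), and all laws in Φ(F₀) ∖ F₀ are idle. Then Γ ∪ Φ(F₀) is an extension with the same models as Γ ∪ F₀.

**Lemma 4.** For each pair of features one can compute a scenario Γ, and a query χ(G,i,j) for each G ∈ 𝒢 and each cell, with the following properties. Every extension determines a correct guess γ: it entails χ(G,i,j) if γ makes G false at (i,j), and entails its negation otherwise. Every correct guess is determined by some extension.

*Proof for (P)+(A) and for (P)+(S).* We use nullary predicates *base* and *cell*, and unary predicates K, Y, H_s and G, G′ for G ∈ 𝒢. The argument x is omitted. Column j is the name o_j.

The symbols q, z, r_s abbreviate occurrence statements ⟨e⟩⊤, for pairwise distinct nullary actions e called *signals*. There is also a nullary action c. Rows are represented as follows.

- For (P)+(A), put π = b(x) and τ_i = b(o_i).
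- For (P)+(S), take nullary actions a and b, and put π = b and τ_i = aⁱb.

The facts are

base,  ⟨c⟩¬K,  ¬(q ∧ Y) → [c]¬Y,  (Y → [c]Y) → [c]¬K.

The laws are:

(1) base → ¬cell ∧ K ∧ ⋀(G ∧ G′) ∧ ⟨π⟩¬z ∧ (q ↔ ⟨π⟩z) ∧ [π](cell ∧ ¬base).

(2) cell → β ∧ ⋀(G ↔ ¬G′) ∧ (z → Adm) ∧ (K → z ∧ Err).

(3) After a signal, all atoms are false. After c, all atoms except K and Y are false. For each non-signal action term α, ¬base → [α]⊥.

(4) For (P)+(S) only: base → ⟨a⟩⊤ ∧ [a](base ∧ [c]⊥), and base → (ψ → [a]ψ) ∧ (¬ψ → [a]¬ψ) for ψ among q, Y, H_s.

The base nodes are the root and, for (P)+(S), the nodes of trace aⁱ. They all agree on q, Y and the H_s. Every frame law is idle, except possibly for the following.

- The positive laws for G(o), G′(o) and K(o) at the last step of τ_i.
- The *column laws*: both laws for H_s(o) and for Y(o) at the last step of τ_i.
- The positive laws for K(o) and Y(o) at the step c from the root.

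Indeed, in every other case the step cannot occur, or the atom has a fixed value after it, or Γ preserves the literal, or the literal is false before the step.

For a guess γ, let F_γ consist of the column laws, the positive c-laws for Y, and the laws for those G(o_j), G′(o_j) at τ_i that γ makes true. Here G′ is read as ¬G.

We need two kinds of models of Γ. In both, a signal is made true by adding a leaf at which all atoms are false.

*The model 𝔐(κ)*, for arbitrary column values κ of H_s and Y. Its base nodes are the root and, for (P)+(S), one infinite a-chain. They carry κ and have q false. For each i there is one node of trace τ_i. It has z and K false, carries κ, and takes G, G′ from row i of γ. The root has one c-child, at which all atoms are false. This model satisfies all of F_γ except the c-laws for those Y(o_j) that κ makes true.

*The model 𝔑(λ)*, for an admissible labelling λ with column values κ. Modify 𝔐(κ) as follows. Make q true at the base nodes. Add for each i a second node of trace τ_i, like the first, but with z true and with the row values r_s(i). Let the c-child copy Y from the root. This model satisfies all of F_γ.

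We also use an observation.

(†) If a model of Γ follows γ, satisfies the column laws and has q at the root, then it has a z-node of trace τ_i for every i. Any choice of one such node per row gives an admissible labelling, with the column values of the root.

Let Γ ∪ F be an extension. We show in four steps that it determines a correct guess.

*Step 1.* The listed laws for K are false in every model of Γ, by (1), (2) and ⟨c⟩¬K. So they are not in F, and hence are blocked. Thus K is false at all nodes of trace τ_i or c, in every model of Γ ∪ F.

The law for G(o_j) at τ_i is either in F or blocked. In the first case [τ_i]G(o_j) is entailed, and in the second [τ_i]¬G(o_j). The same holds for G′. By (2) this determines a guess γ, and every non-idle law of F is in F_γ. We take χ(G,i,j) = [τ_i]¬G(o_j).

*Step 2.* Suppose the c-law for Y(o_j) is not in F. Take κ with Y true only at j. Add to 𝔐(κ) a second c-child at which only K(o_j) is true. The last fact still holds, since Y(o_j) → [c]Y(o_j) is false. We get a model of Γ ∪ F that contradicts Step 1.

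So this law is in F, and is therefore not blocked. By the third fact, some model of Γ ∪ F has q ∧ Y(o_j) at the root.

*Step 3.* Each literal on H_s(o_j) or Y(o_j) holds at the root of some model of Γ ∪ F. For Y(o_j) use Step 2. For the others use 𝔐(κ) with Y false everywhere.

To such a model add a node of trace τ_i with z and K false, G and G′ from γ, and the column values of the root. The result is still a model of Γ ∪ F. Hence no column law is blocked, and all of them are in F.

*Step 4.* Step 2 and (†) give condition (i) of Lemma 3. Suppose an admissible λ satisfies Err at (i,j). In 𝔑(λ), make K(o_j) true at the z-node of row i. This is a model of Γ ∪ F, contradicting Step 1. So (ii) holds, and γ is correct.

Conversely, let γ be correct. The models 𝔐(κ) with Y false everywhere, and the models 𝔑(λ) supplied by (i), satisfy Γ ∪ F_γ. Together they show that no law in F_γ is blocked. The remaining listed laws are blocked, as follows.

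- For each cell and each G, one of G, G′ is kept true by F_γ. By (2) the other is false.
- The c-law for Y(o) and the last fact give [c]¬K(o).
- If K(o_j) held at a node of trace τ_i, that node would satisfy z and Err. Then q would hold at the root, and (†) would contradict (ii).

By (∗), γ is determined by an extension.

*Proof for (A)+(S).* Now *base*, K, G, G′ are nullary predicates. The r_s are nullary signals as before. The symbols Y and H_s abbreviate statements ⟨e(x)⟩⊤, for pairwise distinct unary signals e. There are also actions a and b(x). For a Boolean formula ψ, let ψ\* result from replacing each G ∈ 𝒢 by [b(x)]G.

The facts are ¬base and ⟨a⟩Y. The laws are:

(5) [a](base ∧ K ∧ ⋀(G ∧ G′)).

(6) base → ⟨a⟩⊤ ∧ ⟨b(x)⟩¬K ∧ β\* ∧ Adm\* ∧ (¬Err\* → [b(x)]¬K).

(7) base → [b(x)](G ∧ ¬G′) ∨ [b(x)](¬G ∧ G′), for each G ∈ 𝒢.

(8) base → (ψ → [a]ψ) ∧ (¬ψ → [a]¬ψ), for ψ among Y, H_s.

(9) ¬base → [b(x)]⊥, and [b(x)](¬base ∧ [a]⊥). After a signal, all atoms are false and [a]⊥ holds.

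The base nodes are those of trace aⁱ⁺¹. Put τ_{ij} = aⁱ⁺¹b(o_j) and χ(G,i,j) = [τ_{ij}]¬G. All frame laws are idle, except possibly the positive laws for G, G′ and K at the last step of τ_{ij}.

In a model that follows a guess γ, every base node lies on an infinite a-branch. Each such branch gives an admissible labelling, with row i at depth i+1. Conversely, an admissible labelling gives an infinite chain of base nodes whose b(o_j)-children follow γ and have K false.

Let Γ ∪ F be an extension. As in Step 1, the laws for K are blocked and a guess γ is determined. The fact ⟨a⟩Y(o_j) gives (i). Suppose an admissible labelling satisfies Err at (i,j). Attach its chain to the root of a model of Γ ∪ F. At depth i+1 of this chain, add a second b(o_j)-child that follows γ and has K true. This is again a model of Γ ∪ F, so the law for K is not blocked, a contradiction. Hence γ is correct.

Conversely, let γ be correct, and let F_γ consist of the laws for the atoms G, G′ that γ makes true. Attach to a root one chain for each j, as supplied by (i). This model of Γ ∪ F_γ shows that no law in F_γ is blocked. The other laws for G and G′ are blocked by (7). Those for K are blocked by (6) and (ii). Now apply (∗). ∎

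### A.3 Proof of Theorem 1 and Corollary 1

*Part (b).* With conditions 1–5, the scenario of Lemma 4 has an extension iff there is a recurring tiling. With conditions 1–4 it always has an extension, and χ(Rec,0,0) is a skeptical consequence iff there is no recurring tiling. The scenarios for (P)+(S) also serve when all three features are present.

For the upper bounds, entailment from Γ ∪ F is recursively enumerable relative to F. So "Γ ∪ F is an extension" and "Γ ∪ F ⊨ χ" are arithmetical in F. One set quantifier completes the definition of each problem.

*Part (a), with (S) only.* There are no names. Action sequences form a finitely branching tree, and F, V and U are finite tuples of subsets of it. The definitions of V and U are expressible in monadic second-order logic. By Lemma 2, so are consistency, the equation F = Φ(F), and entailment of the query. The monadic second-order theory of this tree is decidable by Rabin's theorem.

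*Part (a), without (S).* At most one of (P), (A) is present, so each frame law contains at most one name. Given F, the *profile* of a name o is the set of laws in F containing o, with o replaced by x. There are at most exponentially many profiles.

Let M contain the names in the query and one name of each profile that occurs. Map every other name to a name in M with the same profile. Then F has the form described in Lemma 1.

For any F of that form, exchanging o and f(o) preserves Γ and F. So a law containing o is blocked iff its image under f is blocked. By Lemma 1, Γ ∪ F is an extension iff Γ|M ∪ F_M is an extension over the name set M. The two sets also agree on the query.

Up to renaming there are finitely many pairs (M, F_M) to try, with a computable bound. Each is checked by Lemma 2, treating F_M as additional facts. ∎

*Proof of Corollary 1.* A Π¹₁-complete set is not recursively enumerable. Next, suppose every scenario with an extension had a hyperarithmetical one. By Kleene's theorem, Π¹₁ is closed under existential quantification over hyperarithmetical sets. So existence of an extension would be Π¹₁, contradicting its Σ¹₁-completeness. ∎

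### A.4 Proof of Theorem 2

#### Lower bound

A *reset machine* has finitely many control states and counters. Each transition increments a counter, decrements a positive counter, or resets a counter to zero. It is Ackermann-hard to decide whether a control state p_f is reachable from a state p₀ ≠ p_f with all counters zero [15, 13].

Use the control states and two further symbols u₁, u₂ as nullary predicates. Use a unary predicate C_i for each counter. Let at(p) say that p is true and the other control states are false. The only fact is

at(p₀) ∧ u₁ ∧ u₂ ∧ ⋀ ¬C_i(x).

A transition e from p to p′ on counter i gives two laws.

| Operation | Executability | Effects |
|---|---|---|
| increment | p ∧ ¬C_i(x) → ⟨e(x)⟩⊤ | [e(x)](at(p′) ∧ C_i(x)) |
| decrement | p ∧ C_i(x) → ⟨e(x)⟩⊤ | [e(x)](at(p′) ∧ ¬C_i(x)) |
| reset | p → ⟨e⟩⊤ | [e](at(p′) ∧ ¬C_i(x)) |

Finally, add the law ¬(p_f ∧ u₁ ∧ u₂).

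We claim that Γ blocks W(σ,α,l) iff the complement of l is a listed effect of α. One direction is immediate. For the other, take as worlds all valuations satisfying the last law. Let α lead from each world to every world satisfying the effects of α. Unravelling from the initial valuation gives a model of Γ. If the complement of l is not an effect, some α-successor satisfies l, since one of u₁, u₂ can always be made false. This proves the claim.

So in a model of the completion, an action produces its effects and changes nothing else. If p_f is reachable, every such model can follow the run, with the size of C_i equal to counter i. It reaches p_f ∧ u₁ ∧ u₂, which is impossible.

If p_f is not reachable, start from the initial valuation and perform actions exactly when their executability laws require it. The resulting tree is a model of the completion. Hence the completion is consistent iff p_f is unreachable.

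#### Upper bounds

The *current name* after σ is the argument of its last unary action, if there is one. The *pattern* of σ replaces each argument by "same" or "new", according to whether it is the current name just before that action. The pattern of a literal after σ is defined likewise.

**Lemma 5.** In doubly exponential time one can construct a deterministic automaton with the following property. Its state after reading the pattern of σα, together with the pattern of l, determines whether W(σ,α,l) ∈ Φ(∅). Its initial state is never re-entered.

*Proof.* We first show that consistency of Γ ∪ {⟨σ;α⟩l} depends only on the pattern. Take a model with a witnessing path. Let m₁, …, m_k be the occurrences of names in σ, α, l, in order. Let m′₁, …, m′_k be another sequence with the same pattern.

Rename the whole tree so that the first name becomes m′₁. Suppose the first i names have been corrected, and the next one is now m ≠ m′_{i+1}. Since the patterns agree, both m and m′_{i+1} differ from m′_i. Exchange them in the subtree entered by the path's edge b(m′_i).

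The laws still hold inside that subtree. From outside, an instance φ(o) of a simple formula can cross this edge only if o = m′_i. It then evaluates formulas whose only name is m′_i, and their truth is unchanged. So we still have a model of Γ, and the pattern of the path is unchanged. Continuing in this way corrects all the names.

Every pattern can be realized with the two names o₀ and o₁. By Lemma 1 we may therefore use the variable-free scenario Γ|{o₀,o₁}. The automaton stores the current one of these two names and the set U of Lemma 2. It also records whether it has read zero, one or more actions. Without (S), it declares all frame laws absent after the first step. ∎

**Definition 4.** A *configuration* consists of:

- a state of this automaton and a valuation of the nullary atoms;
- a finite nonempty set M of names, at most one of which is marked as current;
- a type t(o) for each o ∈ M, agreeing with that valuation.

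It is *initial* if the automaton state is initial, no name is current, and every t(o) contains the fact bodies.

A *demand* is a pair (o, ⟨α⟩ψ) with ⟨α⟩ψ ∈ t(o). Let δ be α instantiated by o. A *response* is a configuration on M, with types t′, whose automaton state and current name are obtained by reading δ. It must have ψ ∈ t′(o), and for every o′ ∈ M it must satisfy:

- if [α′]ψ′ ∈ t(o′) and α′ instantiated by o′ is δ, then ψ′ ∈ t′(o′);
- if l ∈ t(o′) and the new automaton state declares the frame law for l(o′) present, then l ∈ t′(o′).

Let B₀ = ∅. Let B_{k+1} consist of the configurations that have a demand all of whose responses lie in B_k. These sets increase with k. Call a configuration *good* if it lies in none of them.

**Lemma 6.** The completion is consistent iff there are good initial configurations with arbitrarily many names.

*Proof.* Let Δ_M consist of Γ|M and the laws of Φ(∅) with names in M. By compactness and symmetry, the completion is consistent iff Δ_M is consistent for arbitrarily large finite M.

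In a model of Δ_M, each node gives a configuration, and each demand has a response at a child. So all these configurations are good.

Conversely, there are finitely many configurations on M. Hence every demand of a good configuration has a good response. Choosing such responses from a good initial configuration builds a tree. By induction on ψ, each node satisfies ψ(o) for all ψ ∈ t(o). The frame laws hold by the definition of a response. ∎

Write C+t for the configuration C with one more non-current name, of type t. Put m_k = (|𝒯|+1)ᵏ.

**Lemma 7.**

(a) If C ∈ B_k, then C+t ∈ B_k.

(b) If C ∉ B_k has at least m_k non-current names of type t, then C+t ∉ B_k.

(c) Suppose some feature is missing. Let C ∉ B_k have at least two names, including a non-current name of type t. If its automaton state is initial, assume there are two names of type t. Then C+t ∉ B_k.

*Proof.* Each part is an induction on k, and k = 0 is trivial.

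(a) Use the same demand in C+t as in C. The added name is non-current in every response. Deleting it gives a response for C, which lies in B_{k−1}. Apply the induction hypothesis.

For (b) and (c), consider a demand in C+t. By symmetry we may assume that it is made by an old name o. Choose a response C′ ∉ B_{k−1} to it in C. We extend C′ by giving the added name the type of a suitable non-current name of C′.

(b) At least m_k − 1 ≥ |𝒯|m_{k−1} non-current names of type t differ from o. They remain non-current, and at least m_{k−1} of them have the same type t′ in C′. Then C′+t′ is a response, and it is outside B_{k−1} by induction.

(c) If the action is nullary, copy any non-current name of type t. If it is unary and the automaton state is initial, copy a name of type t other than o.

In the remaining case (A) is present, so (P) or (S) is missing. Then no frame law for a unary literal applies, and no box constrains the added name. Copy any name other than o.

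In each case we obtain a response. The automaton state of C′ is not initial, so the induction hypothesis applies. ∎

*If some feature is missing.* The completion is consistent iff some initial configuration with two names of the same type is good. One direction uses Lemma 6, the pigeonhole principle and Lemma 7(a). The other uses Lemma 7(c) and Lemma 6. There are doubly exponentially many configurations on two names, so the good ones can be computed in doubly exponential time.

*In general.* Up to renaming, a configuration consists of a finite control part and a vector counting the non-current names of each type. The control part comprises the automaton state, the nullary valuation and the type of the current name, if any.

By Lemma 7(a) and (b), membership in B_k is unchanged when the entries of the vector are truncated at m_k. For a given configuration, membership is decided by exhaustive search on its name set. So we can test whether B_k = B_{k+1} in time elementary in k and the size of Γ. Once this equality holds, all later sets are equal too.

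Suppose it fails for all i < k. Choose C_i ∈ B_{i+1} ∖ B_i with entries at most m_{i+1}. For i < j we cannot have equal control parts and C_i ≤ C_j componentwise. Otherwise Lemma 7(a) would give C_j ∈ B_{i+1} ⊆ B_j.

Code the control parts by unit vectors in additional coordinates. We obtain vectors v₀, v₁, … in ℕᵈ, where d ≥ |𝒯| is elementary in the size of Γ. No v_i ≤ v_j holds for i < j, and the entries of v_i are at most (d+1)ⁱ⁺¹.

By the length function theorem for Dickson's Lemma ([4]; see [13, §3.2.2 and §4.1.2]), every such sequence has length at most Ack(p(d)). Here Ack is the Ackermann function and p is a fixed primitive recursive function. So the sets B_k stabilize at some k within this bound.

For that k, Lemmas 6 and 7 and the pigeonhole principle show that the completion is consistent iff some initial configuration consisting of m_k names of one type lies outside B_k. The total time is elementary in k and the size of Γ. Hence the problem belongs to the Ackermann class. ∎
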